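# Block Quasi-Shrinkage Estimator for a Noisy High-Dimensional Constraint Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint matrix of a large optimization problem is often available only through a few noisy copies. Huang, Parolya and van Essen showed how to learn the best linear combination of their average and a target matrix. We construct a polynomial-time estimator that competes with a much larger class: the observations and the target are arranged into arbitrary block matrices, whose singular values are then shrunk. The estimator has three properties: 1) it attains the oracle Frobenius loss of this class from two observations, under finite variance, for any rank, any dependence within noise columns and any number of constraints; 2) it is asymptotically no worse than linear quasi-shrinkage or any Lipschitz singular value shrinker, and its normalized loss can vanish when that of oracle singular value shrinkage does not; and 3) in a regular Gaussian regime, it strictly improves on linear quasi-shrinkage for every limiting joint spectrum of signal and noise, apart from one family on which no estimator is uniformly better. In that regime it also matches all polynomial estimators of bounded degree.

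## 1 Introduction

A decision maker who solves a large problem with linear constraints rarely knows the constraint matrix exactly. Often the $m\times p$ matrix $A$ has been measured only $n$ times, with $n$ small and $m,p$ large (see, e.g., Xu et al. (2016) and Gupta and Rusmevichientong (2021)). The sample average $\bar A$ then has an error of constant size in every entry, which makes it important to pool information across entries.

Huang, Parolya and van Essen (2024), henceforth HPE, pool by shrinking towards a target $U$, following Ledoit and Wolf (2004). Their noise matrices are $\Sigma^{1/2}E$, where $\Sigma$ is unknown and $E$ has i.i.d. entries with $4+\varepsilon$ moments, and they let $m/p\to c<\infty$. Their main result (Theorems 3.8 and 3.10, with Remark 3.11) is that the best coefficients in $\alpha\bar A+\beta U$ can be estimated consistently, and that the resulting estimator satisfies, in Frobenius norm,
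$$\frac{\|\hat A_{\rm lin}-A\|^2}{mp}-\frac{\alpha^*\sigma_m^2}{n}\xrightarrow{a.s.}0,\qquad \alpha^*=\frac{\tau_m^2}{\tau_m^2+\sigma_m^2/n}.\tag{1}$$
Here $\sigma_m^2=\operatorname{tr}(\Sigma)/m$ and $\tau_m^2=\min_\beta\|A-\beta U\|^2/(mp)$.

The standard way past linear rules is to shrink singular values, an idea that goes back to Efron and Morris (1972). For signals of fixed rank, correlated noise is treated by Nadakuditi (2014), Leeb and Romanov (2021) and Gavish et al. (2022). The last of these whitens the data with a pure-noise sample and is closest to our use of replicates. For rank proportional to the dimension, optimal shrinkers are derived by Bun et al. (2016), Troiani et al. (2022) and Pourkamali and Macris (2024), when the noise is white or rotationally invariant with known spectrum. He et al. (2026) and Yun and Dudeja (2026) add entrywise denoising for independent noise entries of known law, information that is unavailable here. None of these results covers a deterministic signal of arbitrary rank in unknown correlated noise. Moreover, in that setting the singular vectors of $\bar A$ can be the wrong ones to keep.

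This paper builds on HPE. The main step is an estimate of $\operatorname{tr}(FA^\top)$ for nonlinear estimators $F$ that use all the data. For Gaussian noise of known covariance, Stein's formula provides one (Candès et al., 2013). We instead write each column of $F$ as a combination of terms that each involve one replicate of that column, and test every term against another replicate.

Several ingredients are borrowed. Testing against a second noisy copy is the principle of Lehtinen et al. (2018). Leave-one-out resolvent identities are classical (Bai and Silverstein, 2010). Encoding products in block matrices is the linearization idea of Haagerup and Thorbjørnsen (2005). Treating a few dominant directions separately is familiar from trace estimation (Meyer et al., 2021), and our bound for the other directions follows the proof of the $M^*$ bound in Vershynin (2015). The final fit is $\ell_1$-constrained aggregation (Juditsky and Nemirovski, 2000). The symmetry reduction for polynomial estimators follows Montanari and Wein (2022) and Semerjian (2024).

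We prove the following.

1. An oracle inequality holds for a class that contains linear quasi-shrinkage, Lipschitz singular value shrinkage and matrix polynomials in the observations (Theorem 3.5).
2. It needs only finite variance, and no relation between $m$ and $p$. Under the assumptions of HPE it holds almost surely. For sub-Gaussian noise it has a polynomial rate.
3. In a regular Gaussian regime, we determine exactly for which limiting spectra the loss in (1) can be improved, and our estimator improves it for all of them (Theorem 4.1).
4. Our normalized loss can tend to $0$ while both (1) and the loss of the unrestricted singular value oracle tend to $1/4$ (Proposition 4.2).
5. In the regular Gaussian regime, no polynomial estimator of bounded degree has asymptotically smaller worst-case risk on any orbit of parameters (Theorem 4.3).

Section 2 fixes the setting. Section 3 constructs the estimator and analyzes its loss. Section 4 compares it with other estimators, and Section 5 concludes.

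## 2 Problem setup

Consider the problem $\max_{x\in\mathcal X}\{\phi(x):Ax\le \mathbf b\}$, where $A\in\mathbb R^{m\times p}$ is deterministic and unknown. We have $n\ge2$ observations $X^1,\dots,X^n$ of $A$, with $n$ fixed, and a deterministic target $U$. We write $X^0=U$.

Replacing $A$ by an estimate $\hat A$ keeps the constraints linear. As HPE observe, a point $\hat x$ with $\hat A\hat x\le\mathbf b$ has average constraint violation at most $\|\hat x\|\,\|\hat A-A\|/\sqrt m$. We therefore keep their loss, $\|\hat A-A\|^2/(mp)$.

Throughout, $\langle B,B'\rangle=\operatorname{tr}(BB'^\top)$, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|Y\|_{L^r}=(\mathbb E\|Y\|^r)^{1/r}$. The $j$-th columns of $A$ and $X^b$ are $a_j$ and $x_j^b$. If $Z=\sum_i s_iu_iv_i^\top$ is a singular value decomposition and $f(0)=0$, then $f[Z]=\sum_i f(s_i)u_iv_i^\top$. The standard facts (S1)–(S5) that we use are stated in Appendix D.

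## 3 Block quasi-shrinkage estimator

### 3.1 Assumptions and interpretations

Fix $K\ge1$. In this section $C$ denotes constants that depend only on $n$ and $K$.

**(A.1)** $\|A\|^2\le Kmp$, and the target is scaled so that $\|U\|^2=mp$.

**(A.2)** For $b=1,\dots,n$, we have $x_j^b=a_j+\xi_j^b$. The $np$ vectors $\xi_j^b$ are independent and centered, $\mathbb E\|\xi_j^b\|^2\le Km$, and the law of $\xi_j^b$ does not depend on $j$.

The coordinates of a noise column may be arbitrarily dependent, and different replicates may have different laws. For almost sure statements we add the remaining assumptions of HPE.

**(A.3)** $m\to\infty$ and $p=p(m)$, with $m/p\to c\in[0,\infty)$. Moreover, $X^b=A+\Sigma^{1/2}E^b$, where $\Sigma$ is positive definite, $\inf_m\sigma_m^2>0$, and $E^b$ has i.i.d. standardized entries with uniformly bounded $4+\varepsilon$ moments.

Let $\kappa_r\in[1,\infty]$ be the least constant such that
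$$\|v^\top\xi_1^b\|_{L^r}\le\kappa_r\,\mathbb E|v^\top\xi_1^b|\quad\text{for all }v\in\mathbb R^m\text{ and }b\ge1 .$$
We always have $\kappa_1=1$. Under (A.3), $\kappa_{4+\varepsilon}$ is bounded: (S1) compares the $L^{4+\varepsilon}$ norm with the $L^2$ norm, and Hölder's inequality then compares $L^2$ with $L^1$. If the entries of $E^b$ are uniformly sub-Gaussian, then $\kappa_r=O(\sqrt r)$.

**Definition 3.1.** A *design of order $k$* is a tuple $\Gamma=(\Gamma^0,\dots,\Gamma^n)$ of $k\times k$ matrices with entries in $[-1,1]$. Its block matrix is
$$Z_\Gamma=\sum_{b=0}^n\Gamma^b\otimes X^b\in\mathbb R^{km\times kp}.$$
For a 1-Lipschitz $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, let $F_{\Gamma,f}$ be the upper left $m\times p$ block of $f[Z_\Gamma]$. The class $\mathcal F_k$ consists of all finite sums $\sum_l c_lF_{\Gamma_l,f_l}$, with designs of order $k$ and $\sum_l|c_l|\le k$.

Thus $\mathcal F_k$ is a random set of matrices, and an oracle may choose from it after seeing both the data and $A$. Padding designs with zeros shows that $\mathcal F_k+\mathcal F_{k'}\subset\mathcal F_{k+k'}$. In particular, the classes increase with $k$.

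**Connection to linear quasi-shrinkage.** Taking $f(x)=x$ shows that $\alpha\bar A+\beta U\in\mathcal F_k$ whenever $|\alpha|+|\beta|\le k$.

**Connection to singular value shrinkage.** The class contains $f[\bar A]$ for every $k$-Lipschitz $f$ with $f(0)=0$. A continuous shrinker that vanishes at zero, acting on a bounded spectrum of $\bar A/\sqrt p$, is a uniform limit of Lipschitz ones.

**Matrix-valued weights.** Larger blocks can change the singular vectors. For example, they allow $\bar A$ to be multiplied by a polynomial in the residual covariance matrix. This follows from the next lemma, proved in Appendix A.

**Lemma 3.2.** *Let $V_1,\dots,V_{2d+1}$ be linear combinations of $X^0,\dots,X^n$ with coefficients bounded by $K_1$, and suppose that $\|V_i\|_{\rm op}\le K_1\sqrt p$. Then*
$$p^{-d}\,V_1V_2^\top V_3\cdots V_{2d}^\top V_{2d+1}\in\mathcal F_k$$
*for some $k$ depending only on $d$ and $K_1$.*

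### 3.2 Estimating procedure

We proceed in three steps.

1. Approximate the oracle in $\mathcal F_k$ by a combination of finitely many resolvents.
2. Find observable equivalents of their inner products with $A$.
3. Minimize the resulting estimate of the loss.

From now on $p\ge8$, and $\eta\in[p^{-1/2},1/2]$ is a resolution parameter.

#### 3.2.1 Finite-dimension oracles

The oracle loss is
$$L_k^*=\inf_{F\in\mathcal F_k}\|F-A\|^2 .$$
Let $\Theta$ be the set of pairs $\theta=(\Gamma,\lambda)$ in which $\Gamma$ is a design of order $k$ with entries in $\eta\mathbb Z$, and $\lambda=me^{l\eta^2}$ for an integer $l$ with $|l|\eta^2\le3\log p$. Then
$$|\Theta|\le M:=7\eta^{-2}(3/\eta)^{(n+1)k^2}\log p .$$
Let $D_\theta$ be the upper left $m\times p$ block of
$$\operatorname{Im}\big(I-\lambda^{-1}e^{\mathrm i\eta}Z_\Gamma Z_\Gamma^\top\big)^{-1}Z_\Gamma .$$
Put $F_\gamma=\sum_\theta\gamma_\theta D_\theta$ for $\gamma$ in the ball $\mathcal B=\{\gamma\in\mathbb R^\Theta:\sum_\theta|\gamma_\theta|\le3k\log p\}$.

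**Lemma 3.3.** *Under (A.1), with $V=\sum_{b=0}^n\|X^b\|$,*
$$\min_{\gamma\in\mathcal B}\|F_\gamma-A\|^2\le L_k^*+Ck^2\eta\log(1/\eta)\,V\sqrt{mp}.$$

The proof is in Appendix A.

#### 3.2.2 Asymptotic equivalents of the inner products

Fix $\theta=(\Gamma,\lambda)$, and write $Z=Z_\Gamma$ and $z=e^{\mathrm i\eta}/\lambda$. Let $Z_j=\sum_b\Gamma^b\otimes x_j^b\in\mathbb R^{km\times k}$, so that $ZZ^\top=\sum_jZ_jZ_j^\top$. Define
$$G=(I-zZZ^\top)^{-1},\qquad G_j=\Big(I-z\sum_{i\ne j}Z_iZ_i^\top\Big)^{-1},\qquad H_j=I_k+zZ_j^\top GZ_j .$$
The matrix $H_j$ is a principal submatrix of $I+zZ^\top GZ=(I-zZ^\top Z)^{-1}$. Since $|1-ue^{\mathrm i\eta}|\ge\sin\eta$ for real $u$,
$$\|G\|_{\rm op},\ \|G_j\|_{\rm op},\ \|H_j\|_{\rm op}\le1/\sin\eta\le2/\eta.\tag{2}$$

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $J=e_1\otimes I_m$. Define the real $m\times m$ matrices
$$B^b=\operatorname{Im}\big[J^\top G\,(\Gamma^be_1\otimes I_m)\big],\qquad B_j^b=\operatorname{Im}\big[J^\top G_j\,(\Gamma^bH_je_1\otimes I_m)\big].$$
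The identity $G=G_j+zG_jZ_jZ_j^\top G$ gives $GZ_j=G_jZ_jH_j$. Hence the $j$-th column of $D_\theta$ has two exact representations:
$$\operatorname{Im}\big[J^\top GZ_je_1\big]=\sum_{b=0}^nB^bx_j^b=\sum_{b=0}^nB_j^bx_j^b.\tag{3}$$

We use the first on a few directions in which the noise may be very large, and the second on the rest. Let $\rho=\lceil\sqrt p\,\rceil$, and let $Q$ be the orthogonal projector onto the orthogonal complement of
$$\operatorname{span}\{x_j^1-x_j^2:\ j\le\rho\}.$$
Give each $b\in\{0,\dots,n\}$ a partner $b'\neq b$, by setting $b'=2$ if $b=1$ and $b'=1$ otherwise. Our estimate of $\langle D_\theta,A\rangle$ is
$$\hat I_\theta=\sum_{b=0}^n\sum_{j=1}^p\,(x_j^{b'})^\top\big[(I-Q)B^b+QB_j^b\big]x_j^b.\tag{4}$$

**Theorem 3.4.** *Under (A.1) and (A.2), for $r=1$ and for every $r\ge2$,*
$$\frac1{mp}\big\|\hat I_\theta-\langle D_\theta,A\rangle\big\|_{L^r}\le C\sqrt r\,\kappa_r^3\,k^2\eta^{-2}p^{-1/4}.$$

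*Proof.* Put $q=\max(r,2)$. We have
$$\|\xi_j^b\|_{L^q}^2\le K\kappa_r^2m,\qquad\sum_j\|x_j^b\|_{L^q}^2\le C\kappa_r^2mp.\tag{5}$$
For $r=1$ the first bound is (A.2). For $r\ge2$ it follows from Minkowski's inequality applied to the squared coordinates. The second bound follows from the first and (A.1).

By (3), replacing $x_j^{b'}$ by $a_j$ in the left factor of (4) gives exactly $\langle D_\theta,A\rangle$. The error is therefore the sum over $b$ of the three terms
$$S_1=\Big\langle(I-Q)B^b,\ \sum_j\xi_j^{b'}(x_j^b)^\top\Big\rangle,$$
$$S_2=\sum_{j\le\rho}(\xi_j^{b'})^\top QB_j^bx_j^b,\qquad S_3=\sum_{j>\rho}(\xi_j^{b'})^\top QB_j^bx_j^b .$$
Fix $b$, and note that $\xi_j^{b'}$ is independent of $x_j^b$. Since $\|\Gamma^b\|_{\rm op}\le k$, (2) gives $\|B^b\|_{\rm op},\|B_j^b\|_{\rm op}\le4k\eta^{-2}$.

The projector $I-Q$ has rank at most $\rho$, so $\|(I-Q)B^b\|\le4k\eta^{-2}\sqrt\rho$. The matrices $\xi_j^{b'}(x_j^b)^\top$ are independent and centered. By the Cauchy–Schwarz inequality, (S1) and (5),
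$$\|S_1\|_{L^r}\le C\sqrt r\,\kappa_r^2k\eta^{-2}m\sqrt{\rho p}.$$
The triangle inequality and (5) give
$$\|S_2\|_{L^r}\le4k\eta^{-2}\sum_{j\le\rho}\|\xi_j^{b'}\|_{L^q}\|x_j^b\|_{L^q}\le C\kappa_r^2k\eta^{-2}m\sqrt{\rho p}.$$

To bound $S_3$, we first show that the noise is small in every direction retained by $Q$. For deterministic $w$, put $\psi(w)=\mathbb E|w^\top\xi_1^{b'}|$, and let
$$\omega=\sup\{\psi(w):\ w=Qw,\ \|w\|\le1\}.$$
Let $\delta_j=x_j^1-x_j^2=\xi_j^1-\xi_j^2$. As $b'\in\{1,2\}$, Jensen's inequality gives $\psi(w)\le\mathbb E|w^\top\delta_1|$. Every $w$ in the range of $Q$ is orthogonal to $\delta_1,\dots,\delta_\rho$, so
$$\omega\le\sup_{\|w\|\le1}\frac1\rho\sum_{j\le\rho}\big(\mathbb E|w^\top\delta_j|-|w^\top\delta_j|\big).$$
By (S2), (S1) and (5),
$$\|\omega\|_{L^r}\le C\sqrt r\,\kappa_r\sqrt{m/\rho}.\tag{6}$$

Now let $j>\rho$ and $w_{jl}=J^\top G_j(e_l\otimes x_j^b)$. The matrix $H_j$ depends on $\xi_j^{b'}$, but it enters only through the $k$ coordinates of $\Gamma^bH_je_1$, each bounded by $2k/\eta$. Thus
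$$\big|(\xi_j^{b'})^\top QB_j^bx_j^b\big|\le\frac{2k}\eta\sum_{l=1}^k\big|(\xi_j^{b'})^\top Qw_{jl}\big|.$$
The pair $(Q,w_{jl})$ is independent of $\xi_j^{b'}$, and $\|w_{jl}\|\le2\|x_j^b\|/\eta$. Condition on all other noise vectors and treat real and imaginary parts separately. Each summand on the right then has conditional $L^r$ norm at most $4\kappa_r\omega\|x_j^b\|/\eta$. Since $\omega$ is independent of $x_j^b$, (5) and (6) yield
$$\|S_3\|_{L^r}\le8k^2\eta^{-2}\kappa_r\|\omega\|_{L^r}\sum_j\|x_j^b\|_{L^q}\le C\sqrt r\,\kappa_r^3k^2\eta^{-2}\frac{mp}{\sqrt\rho}.$$
Substituting $\rho=\lceil\sqrt p\,\rceil$ in the three bounds completes the proof. ∎

#### 3.2.3 The bona fide estimator

The *block quasi-shrinkage estimator* is
$$\hat A=F_{\hat\gamma},\qquad\hat\gamma\in\arg\min_{\gamma\in\mathcal B}\Big\{\|F_\gamma\|^2-2\sum_\theta\gamma_\theta\hat I_\theta\Big\}.\tag{7}$$
This is a convex quadratic program. All minimizers give the same matrix, by strict convexity of the squared norm. Unless stated otherwise, we use
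$$k=\lceil\log\log p\rceil,\qquad\eta=1/\log p.\tag{8}$$
These values depend on nothing unknown. They give $M=\exp(O((\log\log p)^3))=p^{o(1)}$, so the computation takes polynomial time in $m$ and $p$.

### 3.3 Analysis of loss

The following is our main result.

**Theorem 3.5.** *Assume (A.1) and (A.2), and let $\Delta=(\|\hat A-A\|^2-L_k^*)_+/(mp)$. For all $m,k\ge1$, all $\eta\in[p^{-1/2},1/2]$, and $r=1$ or $r\ge2$,*
$$\mathbb E\Delta\le C\Big(k^2\eta\log(1/\eta)+\sqrt r\,\kappa_r^3M^{1/r}k^3\eta^{-2}p^{-1/4}\log p\Big).\tag{9}$$
*Moreover:*

*(a) With the choice (8), $\mathbb E\Delta\to0$ as $p\to\infty$, uniformly in $m$, $A$, $U$ and the noise laws.*

*(b) With the choice (8) and under (A.3), $\Delta\to0$ almost surely.*

*(c) If $\kappa_r\le K\sqrt r$ for all $r\ge2$, and $\eta=p^{-1/12}\le1/2$, then $\mathbb E\Delta\le Ck^7p^{-1/12}\log^3p$ for every $k$.*

*Proof.* Let $\zeta=\max_\theta|\hat I_\theta-\langle D_\theta,A\rangle|/(mp)$. On $\mathcal B$, the objective in (7) differs from $\|F_\gamma-A\|^2-\|A\|^2$ by at most $6k\zeta mp\log p$. Lemma 3.3 therefore gives
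$$\Delta\le Ck^2\eta\log(1/\eta)\frac V{\sqrt{mp}}+12k\zeta\log p.\tag{10}$$
We have $\mathbb EV\le C\sqrt{mp}$, and $\|\zeta\|_{L^r}$ is at most $M^{1/r}$ times the bound of Theorem 3.4. This proves (9). Part (a) follows by taking $r=1$. Part (c) follows by taking $r=\log M\le Ck^2\log p$.

For (b), take $r=4+\varepsilon$. The last term of (10) has $r$-th moment at most $p^{-r/4+o(1)}$. This is summable over $m$, because $m=O(p)$, so the term tends to zero almost surely. Next, apply (S1) with exponent $r/2$ to the variables $\|\xi_j^b\|^2-\operatorname{tr}\Sigma$. With (5) and Markov's inequality, this gives
$$\mathbb P\Big(\sum_j\|\xi_j^b\|^2>2Kmp\Big)=O(p^{-r/4}).$$
By the Borel–Cantelli lemma, $V/\sqrt{mp}$ is almost surely bounded. The first term of (10) thus tends to zero as well. ∎

**Corollary 3.6.** *Under (A.1)–(A.3), almost surely,*
$$\frac{\|\hat A-A\|^2}{mp}\le\min\Big\{\frac{\alpha^*\sigma_m^2}n,\ \inf_f\frac{\|f[\bar A]-A\|^2}{mp}\Big\}+o(1),$$
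*where $f$ ranges over all $(\log\log p)$-Lipschitz functions with $f(0)=0$.*

*Proof.* Let $\beta^*=(1-\alpha^*)\langle A,U\rangle/(mp)$. Theorem 3.10 of HPE states that $\alpha^*\bar A+\beta^*U$ has normalized loss $\alpha^*\sigma_m^2/n+o(1)$ almost surely. Since $|\alpha^*|+|\beta^*|\le1+\sqrt K$, this matrix eventually lies in $\mathcal F_k$. So does each $f[\bar A]$. Apply Theorem 3.5(b). ∎

**Remark 3.7.** Two observations are necessary for Theorem 3.5(a). A single matrix of independent standard normal entries may be pure signal or pure noise, and the oracle loss is zero in both cases.

## 4 Comparison with other estimators

We compare $\hat A$ with three benchmarks. Two of the comparisons use the following regular regime, which covers the simulation design of HPE.

**(A.4)** The noise columns are independent $N(0,\Sigma)$ vectors with $K^{-1}I\preceq\Sigma\preceq KI$, and $m/p\to c\in(0,\infty)$. Moreover, $A=\beta U+A_0$ with $\|U\|^2=mp$, $|\beta|\le K$, $\|A_0\|_{\rm op}^2\le Kp$ and $\langle A_0,U\rangle=o(mp)$.

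This implies (A.1)–(A.3) with a larger $K$.

**Linear quasi-shrinkage.** Put $T=A_0A_0^\top/p$. Suppose that, for every word $w$ in two noncommuting letters, the limit
$$\mu(w)=\lim\frac1m\operatorname{tr}w(T,\Sigma)$$
exists. This always holds along a subsequence. We call $\mu$ the *limiting joint spectrum*. Write
$$\tau^2=\mu(T),\qquad\sigma^2=\mu(\Sigma),\qquad\alpha=\frac{\tau^2}{\tau^2+\sigma^2/n}.$$
The loss in (1) then tends to $\ell=\alpha\sigma^2/n$.

Let $\mu^\circ$ be the limiting joint spectrum obtained when $A_0$ is replaced by $A_0^\circ=(\tau/\sigma)\Sigma^{1/2}E^0$, where $E^0$ is standard Gaussian. It describes a signal that looks like a rescaled copy of the noise.

**Theorem 4.1.** *Assume (A.4), with limiting joint spectrum $\mu$.*

*(a) If $\mu\ne\mu^\circ$, there is $\delta>0$ such that, almost surely,*
$$\limsup\frac{\|\hat A-A\|^2}{mp}\le\ell-\delta .$$

*(b) If $\mu=\mu^\circ$, let $F$ be any sequence of estimators, possibly depending on $\beta$, $\Sigma$ and $\mu$. Then $A_0$ can be replaced by deterministic matrices that have the same $\mu$ and satisfy (A.4) for some $K$, in such a way that*
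$$\mathbb P\Big(\frac{\|F-A\|^2}{mp}\le\ell-\delta\Big)\to0\quad\text{for every }\delta>0 .$$

The proof is in Appendix B. As an illustration, let $A_0$ have i.i.d. centered bounded entries of variance $\tau^2>0$, as in the simulations of HPE. Then $\mu(\Sigma T)=\tau^2\sigma^2$, whereas $\mu^\circ(\Sigma T)=\tau^2\mu(\Sigma^2)/\sigma^2$. The improvement is therefore strict whenever the limiting spectrum of $\Sigma$ is not a single point.

**Oracle singular value shrinkage.** Write $\bar A=\sum_is_iu_iv_i^\top$, and let
$$L_{\rm sv}=\min_{(d_i)}\Big\|\sum_id_iu_iv_i^\top-A\Big\|^2 .$$
This is the oracle benchmark of Pourkamali and Macris (2024). It bounds from below the loss of every estimator that keeps the singular vectors of $\bar A$.

**Proposition 4.2.** *Let $n=2$, let $m=p$ be even, and let $\Pi$ be the projector onto the first $m/2$ coordinates. Take Gaussian noise with $\Sigma=2\Pi+2m^{-1}(I-\Pi)$. Let $A=\sqrt{1-1/m}\,(I-\Pi)E^0$, where $E^0$ is an independent standard Gaussian matrix. Then, in probability,*
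$$\frac{\|\hat A_{\rm lin}-A\|^2}{mp}\to\frac14,\qquad\frac{L_{\rm sv}}{mp}\to\frac14,\qquad\frac{\|\hat A-A\|^2}{mp}\to0 .$$

*Proof.* Both $\tau_m^2$ and $\sigma_m^2/n$ tend to $1/2$. The first limit follows from (1), applied conditionally on $A$.

We have $\mathbb E\|(I-\Pi)\bar A-A\|^2=p/2$. So in the other two limits we may measure the distance to $(I-\Pi)\bar A$ instead of $A$. The squared distance from $(I-\Pi)\bar A$ to the span of the matrices $u_iv_i^\top$ is
$$\sum_is_i^2t_i(1-t_i),\qquad t_i=u_i^\top(I-\Pi)u_i .$$
The entries of $\bar A$ are i.i.d. standard normal. Hence $t_i$ is independent of $s_i$ and has law $\mathrm{Beta}(m/4,m/4)$. It follows that $\mathbb E\sum_is_i^2(t_i-1/2)^2=O(p)$. As $\sum_is_i^2/(mp)\to1$, the second limit follows.

Let $R=(X^1-X^2)/2$ and $S=RR^\top/p$. By (S3), $\|S-\Pi S\Pi\|_{\rm op}\to0$ in probability. Also, with probability tending to one, the eigenvalues of $\Pi S\Pi$ on the range of $\Pi$ lie in $[0.08,2.92]$. For each fixed $d$, therefore,
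$$\|(I-S/3)^d-(I-\Pi)\|_{\rm op}\le0.98^d+o_{\mathbb P}(1).$$
By Lemma 3.2, $(I-S/3)^d\bar A\in\mathcal F_k$ with probability tending to one. Since $d$ is arbitrary, $L_k^*/(mp)\to0$. Theorem 3.5(a), applied conditionally on $A$, gives the third limit. ∎

**Polynomial estimators.** Let $\mathcal P_d$ be the set of all estimators whose entries are polynomials of degree at most $d$ in the $nmp$ observed entries. Write $\mathcal R(F)=\mathbb E\|F-A\|^2/(mp)$ for the risk. Consider the orbit of parameters
$$\mathcal O=\big\{(\beta U+O_1A_0O_2,\ O_1\Sigma O_1^\top):\ O_1,O_2\text{ orthogonal}\big\}.$$

**Theorem 4.3.** *Under (A.4), for every fixed $d$,*
$$\sup_{\mathcal O}\mathcal R(\hat A)\le\inf_{P\in\mathcal P_d}\ \sup_{\mathcal O}\mathcal R(P)+o(1).$$

The coefficients of $P$ are unrestricted and may be tailored to the orbit, which $\hat A$ does not know. The proof is in Appendix C.

## 5 Conclusion

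Two noisy copies of a constraint matrix suffice to learn the best block quasi-shrinkage rule, under finite variance and with unknown dependence between the constraints. Under the assumptions of HPE the estimator is asymptotically at least as accurate as theirs. In the regular Gaussian regime it is strictly more accurate for every limiting joint spectrum that admits a uniform improvement.

The results are theoretical, and we report no simulations. The rate under (8) is slow, and the exponents in (9) are not claimed to be sharp. In practice one would use a small subset of $\Theta$, to which Theorem 3.4 applies unchanged. We have not proved that $\hat A$ matches $L_{\rm sv}$ for every $A$ once the Lipschitz restriction is dropped. It also remains open whether estimators outside the polynomial class can do uniformly better for a given $\mu\ne\mu^\circ$.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

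Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Bun, J., Allez, R., Bouchaud, J.-P. and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62.

Candès, E., Sing-Long, C. and Trzasko, J. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.* 61.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.

Gavish, M., Leeb, W. and Romanov, E. (2022). Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. arXiv:2211.00986.

Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67.

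Haagerup, U. and Thorbjørnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.

He, Z., Chen, Q., Ma, J., Zhang, H. and Yuan, X. (2026). Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.

Huang, N., Parolya, N. and van Essen, T. (2024). Linear quasi-shrinkage estimator for high-dimensional optimization with linear constraints. arXiv:2402.18666.

Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leeb, W. and Romanov, E. (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. *IEEE Trans. Inf. Theory* 67.

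Lehtinen, J. et al. (2018). Noise2Noise: learning image restoration without clean data. *ICML*.

Meyer, R., Musco, C., Musco, C. and Woodruff, D. (2021). Hutch++: optimal stochastic trace estimation. *SOSA*.

Montanari, A. and Wein, A. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inf. Theory* 60.

Pourkamali, F. and Macris, N. (2024). Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.

Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.* 191.

Troiani, E., Erba, V., Krzakala, F., Maillard, A. and Zdeborová, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.

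Vershynin, R. (2015). Estimation in high dimensions: a geometric perspective. In *Sampling Theory, a Renaissance*. Birkhäuser.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Xu, H., Caramanis, C. and Mannor, S. (2016). Statistical optimization in high dimensions. *Oper. Res.* 64.

Yun, Y. and Dudeja, R. (2026). Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.

## Appendix

### A Supplemental proofs

*Proof of Lemma 3.2.* After rescaling, we may assume $K_1=1$. Let $Z$ have $(d+1)\times(d+1)$ blocks, with $V_{2i-1}$ in position $(i,i)$, $V_{2i}$ in position $(i+1,i)$, and zeros elsewhere. Then $\|Z\|_{\rm op}\le2\sqrt p$.

Block $(1,d+1)$ of $(ZZ^\top)^dZ$ equals $V_1V_2^\top\cdots V_{2d+1}$, because exactly one walk of length $2d+1$ through nonzero blocks joins block row $1$ to block column $d+1$. Reversing the order of the block columns moves this block to the upper left corner. Finally, $p^{-d}(ZZ^\top)^dZ=f[Z]$ for $f(x)=p^{-d}\min(x,2\sqrt p)^{2d+1}$, whose Lipschitz constant is $(2d+1)4^d$. ∎

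*Proof of Lemma 3.3.* Both $\min_\gamma\|F_\gamma-A\|$ and $\sqrt{L_k^*}$ are at most $\|A\|\le\sqrt{Kmp}$. It therefore suffices to prove
$$\min_{\gamma\in\mathcal B}\|F_\gamma-A\|\le\sqrt{L_k^*}+Ck^2\eta\log(1/\eta)V.\tag{11}$$
If $kV>p\sqrt m$, then $\|A\|\le\sqrt K\,kV/\sqrt p\le\sqrt K\,k\eta V$, and (11) holds. So assume $kV\le p\sqrt m$. We approximate each $F_{\Gamma,f}$ within $Ck\eta\log(1/\eta)V$ by a combination of the $D_\theta$ whose coefficients have absolute sum at most $3\log p$. This implies (11).

*Rounding the design.* Extend $f$ to an odd 1-Lipschitz function. For symmetric matrices $H,H'$ with eigenpairs $(h_i,y_i)$ and $(h_j',y_j')$,
$$\|f(H)-f(H')\|^2=\sum_{i,j}\big(f(h_i)-f(h_j')\big)^2(y_i^\top y_j')^2\le\|H-H'\|^2.$$
Applied to the symmetric dilations of $Z$ and $Z'$, this gives $\|f[Z]-f[Z']\|\le\|Z-Z'\|$. Rounding the entries of $\Gamma$ towards zero to $\eta\mathbb Z$ thus costs at most $k\eta V$. From now on $\Gamma$ is the rounded design.

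*Approximating the shrinker.* Let
$$P_\eta(t)=\frac1{\pi-\eta}\operatorname{Im}\frac1{1-e^{t+\mathrm i\eta}}=\frac{\sin\eta}{2(\pi-\eta)(\cosh t-\cos\eta)}.$$
The substitution $u=e^t$ shows that $P_\eta$ is a probability density. It is unimodal, and $P_\eta(t)\le C\eta e^{-|t|/2}/(t^2+\eta^2)$. Put $t_l=l\eta^2$. Comparing sums with integrals gives, for every $t$,
$$\Big|\sum_{l\in\mathbb Z}\eta^2P_\eta(t-t_l)-1\Big|\le C\eta,\qquad\sum_{l\in\mathbb Z}\eta^2P_\eta(t-t_l)|t-t_l|\le C\eta\log(1/\eta).\tag{12}$$

Write $x^2=me^t$ and $g(t)=f(x)/x$. Then $|g|\le1$ and $g$ is 1-Lipschitz. Define
$$f_\eta(x)=x\sum_{|t_l|\le3\log p}\eta^2g(t_l)P_\eta(t-t_l).$$
If $|t|\le2\log p$, every omitted index has $|t-t_l|\ge1$, and (12) gives $|f_\eta(x)-f(x)|\le C\eta\log(1/\eta)x$. If $t<-2\log p$, then $|f_\eta(x)-f(x)|\le Cx\le C\sqrt m/p$.

The matrix $Z_\Gamma$ has at most $kp$ singular values. None has $t>2\log p$, because $\|Z_\Gamma\|\le kV\le p\sqrt m$. Using $V\ge\|U\|=\sqrt{mp}$, we obtain
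$$\|f_\eta[Z_\Gamma]-f[Z_\Gamma]\|\le Ck\eta\log(1/\eta)V+C\sqrt{km/p}\le C'k\eta\log(1/\eta)V.$$
The upper left block of $f_\eta[Z_\Gamma]$ is a combination of the $D_\theta$ with coefficients $\eta^2g(t_l)/(\pi-\eta)$. Their absolute sum is at most $(6\log p+\eta^2)/(\pi-\eta)\le3\log p$. ∎

### B Proof of Theorem 4.1

Put
$$N=\bar A-A,\qquad Y=\bar A-\beta U=A_0+N,\qquad R=(X^1-X^2)/\sqrt2 .$$
The matrices $\sqrt nN$ and $R$ are independent, each with i.i.d. $N(0,\Sigma)$ columns. The error of the linear rule $\beta U+\alpha Y$ is
$$\mathcal E=A_0-\alpha Y=(1-\alpha)A_0-\alpha N.$$
By (S3), $\|\mathcal E\|^2/(mp)\to(1-\alpha)^2\tau^2+\alpha^2\sigma^2/n=\ell$ almost surely.

In the *reference model*, $A_0$ is replaced by the random matrix $A_0^\circ$, independent of the noise. By Wick's formula and (S3), its mixed moments with $\Sigma$ converge almost surely and in every $L^q$ to constants $\mu^\circ(w)$. Since $(1-\alpha)\tau^2=\alpha\sigma^2/n$, in this model $\mathcal E$ is uncorrelated with $Y$ and with every $X^b-\bar A$. It is therefore a centered Gaussian matrix independent of all the data.

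*(a)* Say that one word *precedes* another if it is shorter, or has the same length and fewer letters $T$. For a possibly empty word $v$, let $w=vT$ have length $l$, and put
$$W=v(YY^\top/p,\ RR^\top/p)\,Y .$$
We claim that
$$\mathbb E\frac{\langle W,\mathcal E\rangle}{mp}\longrightarrow(1-\alpha)\mu(w)+\Phi_w(\mu),\tag{13}$$
where $\Phi_w$ is a polynomial in the moments of words preceding $w$, with coefficients depending only on $w,n,c$ and $\alpha$.

To see this, expand $Y$ and $\mathcal E$. Each resulting term is a multiple of $m^{-1}p^{-l}$ times the trace of an alternating product of $2l$ factors, taken from $A_0,N,R$ and their transposes. By Wick's formula, its expectation is a sum over pairings of the Gaussian factors. The covariances are $\mathbb ER_{ij}R_{i'j'}=n\,\mathbb EN_{ij}N_{i'j'}=\Sigma_{ii'}\mathbf 1_{j=j'}$.

Each contraction increases the number of traces by at most one. A pairing with $\nu$ pairs thus contributes a multiple of $m^{-1}p^{-\nu}$ times a product of at most $\nu+1$ traces. Each trace is either $\operatorname{tr}I_p$ or the trace of a nonempty word in $T$ and $\Sigma$. Together these words contain $l-\nu$ letters $T$ and $\nu$ letters $\Sigma$. Only pairings with exactly $\nu+1$ traces survive in the limit.

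If the term contains a factor $N$, these words have fewer letters $T$ than $w$ and are no longer, so they precede $w$. If it contains no factor $N$, they precede $w$ unless a single word has length $l$. In that case the other $\nu$ traces equal $\operatorname{tr}I_p$. The inner indices of the $\nu$ factors $RR^\top$ are then all free, which forces each $R$ to be paired with the $R^\top$ in its own factor. This pairing contributes $(1-\alpha)\mu(w)$, and (13) follows.

In the reference model we apply the same expansion conditionally on $A_0^\circ$ and then take expectations. There $\mathbb E\langle W,\mathcal E\rangle=0$, so
$$(1-\alpha)\mu^\circ(w)+\Phi_w(\mu^\circ)=0 .$$

Now choose a minimal word $w$ with $\mu(w)\ne\mu^\circ(w)$. It contains $T$, since both models have the same $\Sigma$. By cyclicity of the trace we may assume $w=vT$. Minimality gives $\Phi_w(\mu)=\Phi_w(\mu^\circ)$. By (13) and (S3), almost surely,
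$$\frac{\langle W,\mathcal E\rangle}{mp}\to g:=(1-\alpha)\big(\mu(w)-\mu^\circ(w)\big)\ne0 .$$
By (S3) there is also a constant $C_1$ such that, almost surely for large $m$, we have $\|Y\|_{\rm op},\|R\|_{\rm op}\le C_1\sqrt p$ and $\|W\|^2\le C_1mp$. By Lemma 3.2, the matrix
$$\beta U+\alpha Y+(g/C_1)W$$
then lies in $\mathcal F_k$ for large $m$. Its normalized loss is at most $\ell-g^2/C_1+o(1)$. Theorem 3.5(b) completes the proof of (a).

*(b)* In the reference model, $\|\mathcal E\|^2/(mp)\to\ell$ in probability. Choose $\delta_m\to0$ so slowly that
$$\epsilon_m:=\mathbb P\big(\|\mathcal E\|^2\le mp(\ell-\delta_m)\big)\to0 .$$
The difference $A-F$ is $\mathcal E$ plus a function of the data. Conditioning on the data and applying (S4) gives
$$\mathbb P\big(\|F-A\|^2\le mp(\ell-\delta_m)\big)\le\epsilon_m .$$
By Markov's inequality, the conditional probability of this event given $A_0^\circ$ is at most $\sqrt{\epsilon_m}$, with probability tending to one.

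Also with probability tending to one, three further properties hold: $\|A_0^\circ\|_{\rm op}^2/p$ is bounded by a constant, $|\langle A_0^\circ,U\rangle|\le(mp)^{3/4}$, and a slowly growing list of mixed moments lies within a slowly vanishing distance of $\mu^\circ$. For each large $m$, choose a realization of $A_0^\circ$ with all four properties. ∎

### C Proof of Theorem 4.3

Put $V^b=X^b-\beta U=A_0+\Sigma^{1/2}E^b$ and $\mathbf V=(V^1,\dots,V^n)$. Let $\mathcal W$ be the finite set of products
$$W=p^{-l}\,V^{b_1}(V^{b_2})^\top\cdots V^{b_{2l+1}},\qquad2l+1\le d,$$
where we may assume $d\ge1$. Let $\Lambda$ be the squared distance from $A_0$ to their linear span. The law of $\Lambda$ is the same at all points of $\mathcal O$. Constants below may depend on $d,c,n$ and $K$.

*Lower bound for polynomials.* After subtracting $\beta U$, regard $P\in\mathcal P_d$ as an estimator $P(\mathbf V)$ of $A_0$. Average it over Haar measure:
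$$\bar P(\mathbf V)=\int O_1^\top P(O_1\mathbf VO_2)O_2^\top\,dO_1\,dO_2 .$$
Jensen's inequality gives $\mathcal R(\bar P)\le\sup_{\mathcal O}\mathcal R(P)$. The polynomial $\langle\bar P(\mathbf V),B\rangle$ is linear in $B$ and invariant under simultaneous rotation of $\mathbf V$ and $B$. By (S5), $\bar P(\mathbf V)$ is a combination of the products in $\mathcal W$, with scalar coefficients that depend on $\mathbf V$. Hence
$$\sup_{\mathcal O}\mathcal R(P)\ge\frac{\mathbb E\Lambda}{mp}.\tag{14}$$

*The optimal coefficients are bounded.* Let $\mathcal G=(\langle W,W'\rangle/(mp))_{W,W'\in\mathcal W}$. We show that $\mathbb E\mathcal G\succeq c_1I$ for some $c_1>0$ and all large $m$. By invariance we may take $\Sigma$ diagonal.

Consider $F=\sum_W\gamma_WW$ with deterministic coefficients, and let $2l+1$ be the greatest length that occurs. Take a product $W$ of this length, distinct rows $i_0,\dots,i_l$ and distinct columns $j_0,\dots,j_l$. The monomial
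$$E^{b_1}_{i_0j_0}E^{b_2}_{i_1j_0}E^{b_3}_{i_1j_1}\cdots E^{b_{2l+1}}_{i_lj_l}$$
arises in entry $(i_0,j_l)$ of $F$ only from this product and this path of indices. Its coefficient has modulus at least $|\gamma_W|p^{-l}K^{-l-1/2}$. It has unit $L^2$ norm and is orthogonal to every other monomial of degree at most $2l+1$. There are at least $((m-l)(p-l))^{l+1}$ such paths, so Bessel's inequality gives
$$\sum_{W\text{ of length }2l+1}\gamma_W^2\le C\,\frac{\mathbb E\|F\|^2}{mp}.$$
By (S3), $\mathbb E\|W\|^2\le Cmp$ for all $W\in\mathcal W$. Removing the longest products therefore increases $\mathbb E\|F\|^2$ by at most a constant factor. Repeating the argument gives $\sum_W\gamma_W^2\le C\,\mathbb E\|F\|^2/(mp)$, as claimed.

By (S3), with probability tending to one, $\mathcal G\succeq c_1I/2$ and $\|V^b\|_{\rm op}\le C\sqrt p$ for all $b$. The projection of $A_0$ on the span of $\mathcal W$ has squared norm at most $Kmp$, so on this event its coefficients are bounded by a constant. Lemma 3.2 then gives $L_k^*\le\Lambda$ for large $m$. Off the event, $L_k^*\le\|A\|^2\le Cmp$.

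The probability of the event is the same at every point of the orbit, so $\sup_{\mathcal O}\mathbb EL_k^*\le\mathbb E\Lambda+o(mp)$. Combining this with Theorem 3.5(a) and (14) proves the theorem. ∎

### D Some standard results

**(S1)** For independent centered random vectors $Y_j$ in a Euclidean space and $q\ge2$,
$$\Big\|\sum_jY_j\Big\|_{L^q}\le2\sqrt q\,\Big(\sum_j\|Y_j\|_{L^q}^2\Big)^{1/2}.$$
This follows from symmetrization and the Khintchine–Kahane and Minkowski inequalities.

**(S2)** For i.i.d. integrable vectors $\delta_j$, independent random signs $\epsilon_j$ and $r\ge1$,
$$\Big\|\sup_{\|w\|\le1}\Big|\sum_j\big(|w^\top\delta_j|-\mathbb E|w^\top\delta_j|\big)\Big|\,\Big\|_{L^r}\le4\Big\|\sum_j\epsilon_j\delta_j\Big\|_{L^r}.$$
This is symmetrization followed by contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(S3)** For $m\le p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). The case $m>p$ follows by transposition.

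A polynomial $h$ of standard Gaussian variables satisfies the Poincaré inequality $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$. Under (A.4), apply it to
$$h=m^{-1}p^{-l}\operatorname{tr}(V_1V_2^\top\cdots V_{2l}^\top),$$
where the $V_i$ are bounded linear combinations of $A_0$ and Gaussian matrices $\Sigma^{1/2}E$, possibly multiplied by powers of $\Sigma$. The gradient has norm at most $Cm^{-1/2}p^{-l}\max_i\|V_i\|_{\rm op}^{2l-1}$. Hence $\operatorname{Var}h=O(1/(mp))$, which is summable over $m$, and $h-\mathbb Eh\to0$ almost surely.

**(S4)** For a centered Gaussian vector $\mathcal E$, a fixed vector $B$ and $t\ge0$, we have $\mathbb P(\|\mathcal E+B\|\le t)\le\mathbb P(\|\mathcal E\|\le t)$ (Anderson, 1955).

**(S5)** Let a polynomial in several $m\times p$ matrices $V_i$ be invariant under all simultaneous substitutions $V_i\mapsto O_1V_iO_2$ with $O_1,O_2$ orthogonal. Then it is a polynomial in the traces $\operatorname{tr}(V_{i_1}V_{i_2}^\top\cdots V_{i_{2l}}^\top)$. This is the first fundamental theorem for the orthogonal group (Weyl, 1939), applied to the row indices and to the column indices.
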